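# Information-Directed Selection When the Questions Are Not Known in Advance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pure-exploration algorithms are designed for one question, but the data they collect often have to answer several. We study an experiment that serves an unknown stream of queries, and compare its sample size with that of the best experiment designed for all of them in advance. Answering each query with the fewest additional samples can lose a factor of order $\sqrt K$ with $K$ arms. We prove that the information-directed selection (IDS) rule of Qin and You asymptotically loses at most a factor $2$ for Gaussian rewards, and at most a factor $e$ for Bernoulli and Poisson rewards. The bounds hold for any number of arms and any adaptively chosen queries whose answer sets are convex in the natural parameter, including best-arm, best-$k$ and thresholding queries. No policy achieves smaller constants on this class. In the noiseless Gaussian model, IDS is moreover the only symmetric, scale-invariant, locally Lipschitz selection rule that attains the factor $2$.

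## 1 Introduction

In a pure-exploration problem, a decision-maker samples $K$ arms until she can answer a question about their means with error probability at most $\delta$. As $\delta\to0$, the smallest expected sample size is $T^*\log(1/\delta)$, where $T^*$ solves an optimal allocation problem. Algorithms that attain this value are known for best-arm identification (Garivier and Kaufmann, 2016) and for much more general queries (Degenne and Koolen, 2019; Wang et al., 2021).

Qin and You (2023), building on Russo (2020) and You et al. (2023), propose a particularly simple design. Their algorithm detects the *pitfall*, or way of being wrong, against which it has the least evidence. It then draws an arm with probability equal to that arm's share of this evidence. The second step is *information-directed selection* (IDS).

IDS is derived from a stationarity condition at the optimal allocation. That derivation does not say why the same probabilities should be used far from the optimum. Yet an experiment is far from the optimum whenever the question changes. An analyst who has found the best arm may next ask for the best five, and then for the arms above a threshold. This paper asks the following question.

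> *If IDS is run on shared data for whichever query is currently asked, how much is lost by not knowing the queries in advance? Can any policy lose less?*

### 1.1 Motivations

**Reusing an experiment.** The optimality results above fix the query before sampling starts. So does later work on IDS and related dynamics, including Frank–Wolfe self-play (Liu et al., 2025) and the extension to multiple correct answers (Wang and You, 2026). Russo and Vannella (2024) treat several objectives at once, but the objectives are given in advance. Adaptive data analysis (Dwork et al., 2015; Woodworth et al., 2018) allows a stream of queries, but concerns validity rather than the choice of arm. We know of no earlier bound on the allocation cost of unforeseen pure-exploration queries.

**Going below the logarithmic cost of online covering.** Each query imposes a constraint on the sample counts, and the counts can only increase. This is an online covering problem. For linear constraints the optimal competitive ratio is logarithmic, and multiplicative updates attain it (Alon et al., 2009; Buchbinder and Naor, 2009). IDS reduces to such an update when evidence is linear in the counts. It also has the form of proportional response for public goods (Brandl et al., 2022; Kroer and Peters, 2025). The constraints that arise in pure exploration are curved, and we show that this removes the logarithm.

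Our lower bound uses the nested-set adversary of online covering, together with the classical test sequence for Hardy's inequality. Sharp constants governed by a curvature exponent are known in other online allocation problems (Devanur and Jain, 2012; Huang and Kim, 2019).

**Distinguishing IDS from other rules.** Many algorithms are asymptotically optimal for one query, so that criterion cannot separate them. Their cost on a stream of queries does.

### 1.2 Contributions and Organization

1. *IDS is within a constant factor of a designer who knows all the queries* (Theorem 2). The factor is $\alpha^{1/(\alpha-1)}$, where $\alpha$ is a growth exponent of the Kullback–Leibler divergence. It equals $2$ for Gaussian rewards and $e$ for Bernoulli and Poisson rewards. Queries may depend on the data and may be interleaved arbitrarily.

2. *No policy has a smaller factor* (Theorem 3). The lower bound covers randomized policies and holds for every $\delta<1/2$.

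3. *The optimal factor characterizes IDS* (Theorem 1). In the noiseless Gaussian model, a selection rule that differs from IDS anywhere has a ratio strictly above $2$.

4. *Neither assumption can be dropped* (Proposition 1). No constant factor is possible for nonconvex Gaussian queries, or for convex queries with exponentially distributed rewards.

**Organization.** Section 2 treats a noiseless Gaussian model, in which the main argument takes a few lines. Section 3 states the statistical results. Section 4 examines their assumptions. The remaining proofs are in the appendices. Throughout, $|n|=\sum_i n_i$ and $H_K=\sum_{j\le K}1/j$.

## 2 An Illustrative Example: Gaussian Contrasts without Noise

### 2.1 Problem Formulation

Let the arms be Gaussian with variances $\sigma_i^2$. Suppose we must certify the sign of a contrast $\sum_{i\in J}c_i\theta_i$ whose true value is $\Delta\neq0$. Measure the counts $N_i$ in units of $\log(1/\delta)$. To first order, the sign is certified when

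$$\sum_{i\in J}\frac{a_i}{N_i}\le1,\qquad a_i=\frac{2c_i^2\sigma_i^2}{\Delta^2}>0. \tag{1}$$

We call $(J,a)$ a *request*, and say that $N$ *meets* it if (1) holds. The counts start at zero and cannot decrease. Each request must be met before the next is revealed. The benchmark is

$$T^*=\inf\{|n|: n\text{ meets all the requests}\}.$$

A *selection rule* assigns to positive vectors $(N_J,a)$ a probability vector $s(N_J,a)$ on $J$. We require it to be locally Lipschitz in $N_J$, equivariant under relabelling of the arms, and unchanged when $N_J$ or $a$ is multiplied by a positive constant. The counts follow $\dot N_J=s(N_J,a)$ until the request is met.

To avoid singular starting points, a request with $|J|\ge2$ may involve only arms with positive counts. Small single-arm requests can arrange this at negligible cost.

The *ratio* of a rule is the supremum of its final $|N|/T^*$ over all $K$ and all finite request sequences. In this model IDS is the rule

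$$h_i(N_J,a)=\frac{a_i/N_i}{\sum_{k\in J}a_k/N_k}.$$

**Example 1 (The cheapest answer to each query).** A control arm of variance $1$ is compared in turn with $k$ treatments of variance $\sigma^2=1/k$. All gaps equal $\sqrt2$, so request $j$ is $1/N_0+\sigma^2/N_j\le1$.

The cheapest way to meet the first request is $N_0=1+\sigma$ and $N_1=\sigma(1+\sigma)$. For each later request, the cheapest addition leaves $N_0$ unchanged and sets $N_j=\sigma(1+\sigma)$. The total exceeds $\sqrt k$. In contrast, $n_0=2$ and $n_j=2/k$ meet all the requests with total $4$.

### 2.2 Optimality and Uniqueness of IDS

**Theorem 1.** *IDS has ratio exactly $2$. Every other selection rule has ratio strictly greater than $2$.*

We prove the first statement here and the second in Appendix A.

Let $n>0$ meet all the requests. While the current request is unmet,

$$\sum_{i\in J}h_i\frac{N_i}{n_i}=\frac{\sum_{i\in J}a_i/n_i}{\sum_{i\in J}a_i/N_i}\le1. \tag{2}$$

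Consider the potential

$$\Phi(N)=\sum_i\int_0^{N_i}\Bigl(2-\frac w{n_i}\Bigr)_+dw .$$

By (2), $\dot\Phi\ge\sum_ih_i(2-N_i/n_i)\ge1$, while $|N|$ grows at rate one. Hence $|N|\le\Phi(N)\le2|n|$.

For the reverse bound, first raise every count to $1/(2K)$. Then present $J=\{1,\dots,j\}$ with $a_i=1/j^2$, for $j=K,\dots,1$. By symmetry arm $j$ ends at count $1/j$, so $|N|=H_K$. The design $n_i=1/(2i-1)$ meets all these requests and has $|n|\sim H_K/2$.

### 2.3 Discussions

Inequality (2) says that IDS samples arms that are, on average, not yet oversampled. It holds relative to *every* design that meets the current request. In particular, it holds relative to the design that will turn out to be optimal once all the requests are known. Lemma 1 below extends this property to exponential families and general convex queries.

## 3 General Streams of Pure-Exploration Queries

### 3.1 Preliminary

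**Rewards.** The arms belong to one regular single-parameter exponential family, with open mean interval $\mathbb I$, variance function $V$, natural parameter $\eta(\cdot)$ and divergence $d$. Thus

$$\eta'(\vartheta)=\frac1{V(\vartheta)},\qquad \frac{\partial}{\partial\vartheta}d(\theta,\vartheta)=\frac{\vartheta-\theta}{V(\vartheta)}. \tag{3}$$

As a function of $\eta(\vartheta)$, the divergence $d(\theta,\vartheta)$ is strictly convex, has derivative $\vartheta-\theta$, and has compact sublevel sets. Gaussian arms with known unequal variances are covered by rescaling.

**Assumption 1 (Growth exponent $\alpha\in(0,2]$).** For all $\theta\in\mathbb I$ and $z\in\mathbb R$, the function $y\mapsto y^{-\alpha}d(\theta,\theta+yz)$ is nondecreasing on $\{y>0:\theta+yz\in\mathbb I\}$.

Put $\kappa=\alpha^{1/(\alpha-1)}$, with $\kappa=e$ when $\alpha=1$. By (3),

$$d(\theta,\theta+yz)=y^2z^2\int_0^1\frac{u\,du}{V(\theta+uyz)}.$$

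So Assumption 1 holds whenever $V(\theta+yz)/y^{2-\alpha}$ is nonincreasing in $y$ for all $\theta,z$. This is immediate in the following cases.

| Rewards | $V(\theta)$ | $\alpha$ | $\kappa$ |
|---|---|---|---|
| Gaussian | $1$ | $2$ | $2$ |
| Bernoulli | $\theta(1-\theta)$ | $1$ | $e$ |
| Poisson | $\theta$ | $1$ | $e$ |
| Compound Poisson–gamma (Tweedie) | $\theta^{2-\alpha}$ | in $(0,1)$ | $\alpha^{1/(\alpha-1)}$ |

**Queries.** A query $Q$ is a nonconstant Borel map from $\mathbb I^K$ to a finite set of answers. For a mean vector $\theta$ and $n\in\mathbb R_+^K$, let

$$\mathrm{Alt}_Q(\theta)=\{\vartheta:Q(\vartheta)\ne Q(\theta)\},\qquad \Gamma_Q(n;\theta)=\inf_{\vartheta\in\mathrm{Alt}_Q(\theta)}\sum_in_i\,d(\theta_i,\vartheta_i).$$

For $n>0$, the infimum is attained on the closure of $\mathrm{Alt}_Q(\theta)$ in $\mathbb I^K$. We call a minimizer a *closest alternative*. The infimum is positive exactly when $\theta$ is interior to its answer set.

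**Definition 1 (Convex query).** A query is *convex* if each of its answer sets is convex in the coordinates $(\eta(\theta_1),\dots,\eta(\theta_K))$.

Best-arm identification, best-$k$ identification, ranking and thresholding are convex, on any subset of the arms and with ties broken by index. Their answer sets are intersections of half-spaces because $\eta$ is increasing. For Gaussian arms, so are the sign of a contrast and the maximizer among finitely many linear functions of the means.

**The benchmark.** For a family $\mathcal Q$ of queries, define

$$T^*(\mathcal Q)=\inf\{|n|:\Gamma_Q(n;\theta)\ge1\text{ for all }Q\in\mathcal Q\}.$$

For finite $\mathcal Q$, this is the usual characteristic time, written $1/\Gamma^*_\theta$ by Qin and You, of the single query that asks all of $\mathcal Q$ at once.

A policy is *$\delta$-correct* if, under every mean vector, the probability that it ever returns a wrong answer is at most $\delta$. Let $\delta<1/2$. Suppose such a policy answers $Q$ almost surely under $\theta$, and let $N$ be its counts at that time. The change-of-measure inequality (Kaufmann et al., 2016, Lemma 1) gives

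$$\sum_i\mathbb E_\theta[N_i]\,d(\theta_i,\vartheta_i)\ge\mathrm{kl}(\delta,1-\delta)\qquad\text{for all }\vartheta\in\mathrm{Alt}_Q(\theta), \tag{4}$$

where $\mathrm{kl}$ is the Bernoulli divergence. So even a designer who knows $\mathcal Q$ needs $T^*(\mathcal Q)\,\mathrm{kl}(\delta,1-\delta)\sim T^*(\mathcal Q)\log(1/\delta)$ samples on average.

### 3.2 IDS on Shared Data

An *analyst* presents queries from a countable pool, in any way that does not anticipate future observations. She may choose a query after seeing the data, or leave one unfinished and return to it. She may also represent several teams that take turns.

**Algorithm 1.** For $t=1,2,\dots$:

1. If $t$ is a perfect square, sample each arm once. Let $N_t$ and $\hat\theta_t$ be the counts and empirical means of all samples so far.
2. Whenever the analyst presents a query $Q$ with $\Gamma_Q(N_t;\hat\theta_t)>\gamma_t$, return the answer $Q(\hat\theta_t)$.
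3. If she presents a query $Q_t$ that fails this test, *play round $t$*. Find a closest alternative $\vartheta$ for $(Q_t,N_t,\hat\theta_t)$, and sample arm $i$ with probability
$$h_{t,i}=\frac{N_{t,i}\,d(\hat\theta_{t,i},\vartheta_i)}{\Gamma_{Q_t}(N_t;\hat\theta_t)}.$$
If she presents no such query, the experiment ends.

We set $\Gamma_Q(N_t;\hat\theta_t)=0$ if $\hat\theta_t\notin\mathbb I^K$, and take $h_t$ uniform when the denominator vanishes. Step 3 is the `EB-KKT-IDS` rule of Qin and You, applied to the cumulative counts. The only addition is the forced sampling in Step 1.

The threshold is

$$\gamma_t=3\sum_i\log(1+\log N_{t,i})+K\,\mathcal C_{\exp}\bigl(\log(1/\delta)/K\bigr),$$

where $\mathcal C_{\exp}(x)\sim x$ is the function of Kaufmann and Koolen (2021). Their Theorem 7 states that, under any sampling rule, with probability at least $1-\delta$,

$$\sum_iN_{t,i}\,d(\hat\theta_{t,i},\theta_i)\le\gamma_t\quad\text{for all }t.$$

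On this event every returned answer is correct, however the queries were chosen.

### 3.3 An Upper Bound for IDS

Define $\ell(x)=\int_1^xw^{\alpha-2}\,dw$. Thus $\ell(x)=x-1$ for Gaussian rewards, and $\ell(x)=\log x$ for Bernoulli and Poisson rewards. The next lemma generalizes (2) and is proved in Appendix B.

**Lemma 1.** *Suppose Assumption 1 holds and $Q$ is convex. Let $N,n>0$ satisfy $0<\Gamma_Q(N;\theta)\le\Gamma_Q(n;\theta)$. Let $\vartheta$ be a closest alternative under $N$, and put $h_i=N_id(\theta_i,\vartheta_i)/\Gamma_Q(N;\theta)$. Then*

$$\sum_ih_i\,\ell(N_i/n_i)\le0 .$$

For a set $S$ of played rounds, write $\mathcal Q_S=\{Q_t:t\in S\}$. Let $\tau_\delta$ be the total number of samples.

**Theorem 2.** *Suppose Assumption 1 holds. Fix $\theta\in\mathbb I^K$ and $\Lambda<\infty$, and run Algorithm 1.*

*(a) For every $\varepsilon>0$ there is a random variable $R$, with $\mathbb E[R]$ bounded independently of $\delta$ and of the analyst, such that almost surely*

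$$|S|\le(\kappa+\varepsilon)\,T^*(\mathcal Q_S)\max_{t\in S}\gamma_t+R .$$

*This holds simultaneously for all finite nonempty sets $S$ of played rounds whose queries are convex and satisfy $T^*(\mathcal Q_S)\le\Lambda$.*

*(b) Let $\mathcal Q$ be the possibly random family of all presented queries. If these are convex and $T^*(\mathcal Q)\le\Lambda$ almost surely, then, uniformly over such analysts,*

$$\mathbb E[\tau_\delta]\le\bigl(\kappa\,\mathbb E[T^*(\mathcal Q)]+o(1)\bigr)\log(1/\delta)\qquad\text{as }\delta\to0 .$$

The proof is in Appendix C. Neither the leading constant nor the remainder depends on the number of queries.

**Remark 1 (Teams sharing an experiment).** In part (a), let $S$ be the rounds used by any group of teams. Up to lower-order terms and the doubly logarithmic growth of $\gamma_t$, the group spends at most $\kappa$ times the cost of its own optimal joint experiment. This holds for any order of turns and whatever the other teams ask.

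### 3.4 A Matching Lower Bound for All Policies

Call a policy *online* if it must answer each query before it sees the next.

**Theorem 3.** *Take any reward family in the table, and any $c<\kappa$. There exist $K$, a mean vector $\theta$, and finitely many sequences of convex queries with a common value $T^*<\infty$, such that the following holds. For every $\delta<1/2$, every $\delta$-correct online policy has*

$$\mathbb E_\theta[\tau_\delta]\ge c\,T^*\,\mathrm{kl}(\delta,1-\delta)$$

*on at least one of these sequences.*

The proof is in Appendix D. The sequences describe a subgroup analysis: the analyst asks whether an average over a group of arms exceeds a threshold, removes one arm from the group, and asks again.

Theorems 2 and 3 show that the worst-case cost of not knowing the queries is exactly the factor $\kappa$. IDS attains it for every family in the table, without using $\alpha$.

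**Remark 2 (Hardy's constant).** Let $M_p$ denote the power mean of order $p<1$. The best constant in

$$\sum_jM_p(n_1,\dots,n_j)\le C\sum_jn_j$$

is $(1-p)^{-1/p}$ (Hardy et al., 1952; Knopp, 1928). For $p=1-\alpha$ this is $\kappa$. The Gaussian value $2$ corresponds to the harmonic mean, and the value $e$ to Carleman's inequality for the geometric mean. Our proofs do not use these inequalities.

## 4 Extensions and Their Limits

The construction behind Theorem 3 also shows that the hypotheses of Theorem 2 cannot simply be removed.

**Proposition 1.** *The conclusion of Theorem 3 holds for every $c<\infty$ in each of the following settings:*

*(a) exponentially distributed rewards and convex queries;*

*(b) Gaussian rewards and the nonconvex queries "are all means in the group $J$ at least $1$?"*

The queries in (b) are those of Kaufmann et al. (2018). In both settings, samples from different arms can be perfect or nearly perfect substitutes, and the unbounded cost of linear covering returns.

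## 5 Conclusion

IDS was designed to reach the optimal allocation for one query. We have shown that it also has the best possible worst-case cost on streams of convex queries, and that this property determines it in the noiseless Gaussian model.

Some questions remain. Theorem 3 uses averages over many arms, so narrower classes, such as best-$k$ queries alone, may admit smaller constants. Theorem 2 uses forced sampling, and we have not optimized its lower-order terms. We have proved uniqueness only in the model of Section 2.

## Appendix A. Proof of Theorem 1

It remains to treat a rule with $s(A,a)\ne h(A,a)$ for some $A,a\in(0,\infty)^k$. We construct a request sequence that uses this discrepancy at every scale.

**Step 1: An exceptional request.** Distinct probability vectors are linearly independent. So there is $x\in(0,2)^k$, close to the all-ones vector, with

$$\langle h(A,a),x\rangle<1<\langle s(A,a),x\rangle .$$

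Put $\nu_i=A_i/x_i$. After perturbing $x$, we may assume that each $\log\nu_i$ is rational. Let $B$ be the point reached from $A$ by following $s(\cdot,a)$ for a short time. If the time is short enough, then

$$B_i\le2\nu_i,\qquad\sum_i\frac{a_i}{\nu_i}\le\sum_i\frac{a_i}{B_i},\qquad G:=\sum_i\int_{A_i}^{B_i}\Bigl(\frac w{\nu_i}-1\Bigr)dw>0 .$$

Indeed, the first two inequalities are strict at time zero, and the initial derivative of $G$ is $\langle s,x\rangle-1>0$.

Rescale $a$ so that $\sum_ia_i/B_i=1$. The sum $\sum_ia_i/N_i$ decreases strictly along the flow. By scale invariance, for each $u>0$ the request $ua$ moves the counts from $uA$ to $uB$, and it is met by $u\nu$.

We give each arm a *label* $n$, and the comparison design will give that arm a count of at least $n$. Three kinds of move are available.

- An *exceptional move at scale $u$* takes arms labelled $u\nu_i$ from $uA_i$ to $uB_i$. The labels meet its request.
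- A *symmetric move* takes $m$ arms from a common count $y>0$ to $y'>y$, using the request $a_i=y'/m$. The counts stay equal by equivariance and uniqueness of the flow. The labels meet the request if $\sum_i(y'/n_i-1)\le0$.
- A *single move* raises one arm to any count $y'$. The comparison design must then give that arm at least $y'$.

**Step 2: A balanced collection of moves.** Choose $\rho>0$ with $\rho\sum_i\nu_i<1$. Then choose $c>2$ and $\zeta\in(0,1)$ with

$$c^2/2-c+\zeta<\rho G .$$

Let $W=\max_iB_i/\min_iA_i$. For $Y>y_0\ge c$, put $U=[y_0/\max_iB_i,\;Y/\min_iA_i]$. Take $y_0$ large and $\zeta$ small, independently of $Y$, so that $u\nu_i\in[1,Y/\zeta]$ for all $u\in U$ and all $i$.

Let $\mathbb L=e^{\xi\mathbb Z}$, where $\xi\le1$ is chosen so that $\mathbb L$ contains every $\nu_i$. Arbitrarily small such $\xi$ exist. We first allow real multiplicities.

- Each label $n\in\mathbb L\cap[1,Y/\zeta]$ has multiplicity $m_n=\xi/n$ and target count $f_n=\min(cn,WY)$.
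- Each scale $u\in\mathbb L\cap U$ carries exceptional moves of multiplicity $\rho\xi/u$.

The exceptional moves use label $n$ with total multiplicity at most $\sum_i\rho\xi\nu_i/n<m_n$. They use it only at counts in $(0,f_n]$, because $uB_i\le2u\nu_i$ and $uB_i\le WY$.

Let $r_n(y)$ be $m_n\mathbf 1\{y<f_n\}$ minus the total multiplicity of the pairs $(u,i)$ with $u\nu_i=n$ and $y\in[uA_i,uB_i)$. This nonnegative step function counts the arms of label $n$ that must still be moved past the count $y$.

Fix $Y$ and let $\xi\to0$. By convergence of Riemann sums, uniformly for $y\in[y_0,Y)$,

$$
\begin{aligned}
y\sum_nr_n(y)\Bigl(\frac yn-1\Bigr)\;\longrightarrow\;&\int_{y/c}^{Y/\zeta}y\Bigl(\frac yn-1\Bigr)\frac{dn}{n^2}-\rho\sum_i\int_{y/B_i}^{y/A_i}y\Bigl(\frac y{u\nu_i}-1\Bigr)\frac{du}{u^2}\\
=\;&\int_{\zeta y/Y}^c(v-1)\,dv-\rho G\;\le\;c^2/2-c+\zeta-\rho G\;<\;0 .
\end{aligned}
$$

Fix $\xi$ so that the left side is bounded above by a negative constant on $[y_0,Y)$. This bound and the strict bound on the use of each label survive small changes in the multiplicities. We may therefore make the multiplicities rational, and then integers by multiplying them all by a common factor.

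Cut $[y_0,Y)$ into finitely many intervals $[y,y')$ on which all the $r_n$ are constant. On each interval, use one symmetric move with $r_n(y)$ arms of each label $n$. Letting the count increase to $y'$ in the displayed inequality shows that the labels meet its request. Outside $[y_0,Y)$, use single moves for the remaining multiplicities.

We now have a finite collection of moves in which the intervals traversed by arms of label $n$ cover $[0,f_n)$ exactly $m_n$ times.

**Step 3: Ordering the moves.** For each arm position in each move that starts at a positive count, prepare a separate arm with the required label and count. This initial stock is created by single moves.

A *pass* executes every move once, on disjoint arms, and uses fresh arms for the positions that start at zero. By the covering property, as many intervals of label $n$ end at any count in $(0,f_n)$ as begin there. A position with $A_i=B_i$ leaves its arm unchanged. So each pass restores the stock, and passes can be repeated.

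Each pass introduces $m_n$ fresh arms of label $n$ and costs the rule $\sum_nm_nf_n$. The comparison design gives an arm of label $n$ the count

$$n+y_0+WY\,\mathbf 1\{cn>Y\},$$

plus its prepared count if it belongs to the initial stock. This design meets every request. The initial stock has a fixed cost, which is negligible over many passes.

Dividing out the common factor, the costs per pass satisfy

$$\sum_nm_nf_n\ge c\log Y-O(1),\qquad\sum_nm_n\bigl(n+y_0+WY\mathbf 1\{cn>Y\}\bigr)\le\log Y+O(1).$$

The $O(1)$ terms do not depend on $Y$ or $\xi$, because $\sum_{n\in\mathbb L,\,n\ge v}\xi/n\le2/v$. Letting $Y\to\infty$ shows that the ratio is at least $c>2$. ∎

## Appendix B. Proof of Lemma 1

Work in natural coordinates. The answer set of $\theta$ is convex. Its interior contains $\theta$ but not $\vartheta$. By separation there is $a\ne0$ such that

$$H=\Bigl\{\vartheta'\in\mathbb I^K:\sum_ia_i\eta(\vartheta'_i)\ge\sum_ia_i\eta(\vartheta_i)\Bigr\}$$

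lies in the closure of $\mathrm{Alt}_Q(\theta)$ and does not contain $\theta$.

The point $\vartheta$ minimizes $\sum_iN_id(\theta_i,\cdot)$ over $H$. Let $\vartheta'$ minimize $\sum_in_id(\theta_i,\cdot)$ over $H$, and call the minimum $C$. Writing $\Gamma=\Gamma_Q(N;\theta)$, we have

$$C\ge\Gamma_Q(n;\theta)\ge\Gamma .$$

Since $\theta\notin H$, both minimizers lie on the bounding hyperplane and have positive Lagrange multipliers. Put $z_i=\vartheta_i-\theta_i$. After rescaling $a$, the first-order conditions read

$$N_iz_i=a_i,\qquad n_i(\vartheta_i'-\theta_i)=\lambda a_i\quad\text{for some }\lambda>0 .$$

Hence $\vartheta_i'=\theta_i+y_iz_i$, where $y_i=\lambda N_i/n_i$. Because both points lie on the hyperplane,

$$\sum_iN_iz_i\bigl[\eta(\theta_i+y_iz_i)-\eta(\theta_i+z_i)\bigr]=0. \tag{5}$$

Define

$$D_i(y)=d(\theta_i,\theta_i+yz_i),\qquad F_i(y)=\frac{D_i(y)}y-z_i\,\eta(\theta_i+yz_i).$$

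By (3), $F_i'(y)=-D_i(y)/y^2$. Also $C/\lambda=\sum_iN_iD_i(y_i)/y_i$ and $\Gamma=\sum_iN_iD_i(1)$. Together with (5), this gives

$$\frac C\lambda-\Gamma=\sum_iN_i\bigl[F_i(y_i)-F_i(1)\bigr]=-\sum_iN_i\int_1^{y_i}\frac{D_i(w)}{w^2}\,dw .$$

Assumption 1 gives $D_i(w)\ge w^\alpha D_i(1)$ for $w\ge1$, and the reverse inequality for $w\le1$. In both cases the $i$th integral is at least $D_i(1)\,\ell(y_i)$. Dividing by $\Gamma$ and using $C\ge\Gamma$, we obtain

$$\sum_ih_i\,\ell(y_i)\le1-\frac1\lambda=\int_1^\lambda w^{-2}\,dw\le\ell(\lambda).$$

Finally, $\ell(y_i)=\ell(\lambda)+\lambda^{\alpha-1}\ell(N_i/n_i)$. Substituting this identity proves the lemma. ∎

## Appendix C. Proof of Theorem 2

Fix $\omega\in(0,1)$, to be chosen small.

### C.1 Estimation Error

Choose $\xi>0$ with $1-\xi-2\Lambda\xi\ge1/(1+\omega)$. For $\theta',\vartheta\in\mathbb I$,

$$d(\theta',\vartheta)=d(\theta_i,\vartheta)+d(\theta',\theta_i)-(\theta'-\theta_i)\bigl(\eta(\vartheta)-\eta(\theta_i)\bigr).$$

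The function $d(\theta_i,\vartheta)$ is convex in $\eta(\vartheta)$ and has a strict minimum. Hence $|\eta(\vartheta)-\eta(\theta_i)|\le C_0(1+d(\theta_i,\vartheta))$ for a constant $C_0=C_0(\theta)$. So there is $\rho>0$ such that $|\theta'-\theta_i|\le\rho$ implies $\theta'\in\mathbb I$ and

$$d(\theta',\vartheta)\ge(1-\xi)\,d(\theta_i,\vartheta)-\xi\qquad\text{for all }\vartheta\in\mathbb I. \tag{6}$$

Generate each arm's rewards in advance. Let $k_0$ be the least integer such that, for every arm and every $k\ge k_0$, the mean of its first $k$ rewards is within $\rho$ of its true mean. By Chernoff's bound, $k_0$ has an exponential tail.

Forced sampling gives $N_{t,i}\ge\lfloor\sqrt t\rfloor$. Therefore $\|\hat\theta_t-\theta\|_\infty\le\rho$ for all $t\ge k_0^2$.

### C.2 Sampling Probabilities and Counts

Set $h_t=0$ after the experiment ends. Let $P_{t,i}$ count the rounds $s\le t$ in which Step 3 samples arm $i$. Define

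$$X_{t,i}=\sum_{s\le t}h_{s,i}-(1+\omega)P_{t,i},\qquad B_i=\sup_{t\ge0}X_{t,i}.$$

Put $\lambda=\omega/(1+\omega)$, so that $\lambda\le1-e^{-\omega}$. Given the past and the current query, the conditional mean of $e^{\lambda(X_{t,i}-X_{t-1,i})}$ is

$$e^{\lambda h_{t,i}}\bigl(1-h_{t,i}(1-e^{-\omega})\bigr)\le1 .$$

Ville's inequality gives $\mathbb P(B_i>b)\le e^{-\lambda b}$ for every analyst and every $\delta$.

The first forced sample ensures that $N_{t,i}\ge1+P_{t-1,i}\ge P_{t,i}$. The rounds with $N_{t,i}\le y$ form an initial segment, which is empty if $y<1$. Hence, for all $y>0$,

$$\sum_th_{t,i}\mathbf 1\{N_{t,i}\le y\}\le(1+\omega)y+B_i\mathbf 1\{y\ge1\}\le(1+\omega)y+B_i\,y^{1-\alpha/2}. \tag{7}$$

Let $g=(1-\ell)_+$. The definition of $\kappa$ gives $\ell(\kappa)=1$ and $\kappa^\alpha/\alpha=\kappa$. In particular,

$$g(x)=\int_0^\kappa\mathbf 1\{x\le w\}\,w^{\alpha-2}\,dw .$$

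Apply (7) with $y=wv$ and integrate against $w^{\alpha-2}\,dw$ over $(0,\kappa)$. Simultaneously for all $v>0$,

$$
\begin{aligned}
\sum_th_{t,i}\,g(N_{t,i}/v)&\le(1+\omega)\kappa v+\frac2\alpha\kappa^{\alpha/2}B_i\,v^{1-\alpha/2}\\
&\le\bigl((1+\omega)\kappa+\omega\bigr)v+C_1B_i^{2/\alpha}.
\end{aligned}\tag{8}
$$

The last step is Young's inequality, and $C_1$ depends only on $\alpha$ and $\omega$.

### C.3 Completing the Proof

*Part (a).* Let $S$ be as in the statement, and put $\bar\gamma=\max_{t\in S}\gamma_t$. Since queries are nonconstant, $T^*(\mathcal Q_S)>0$. Choose $n>0$ with

$$\Gamma_Q(n;\theta)\ge1\ \text{ for all }Q\in\mathcal Q_S,\qquad|n|\le(1+\omega)T^*(\mathcal Q_S)\le2\Lambda .$$

Take $t\in S$ with $t\ge k_0^2$. By (6), every $\vartheta\in\mathrm{Alt}_{Q_t}(\theta)$ satisfies

$$\sum_in_i\,d(\hat\theta_{t,i},\vartheta_i)\ge1-\xi-2\Lambda\xi\ge\frac1{1+\omega}.$$

So $\hat\theta_t$ is outside the closure of $\mathrm{Alt}_{Q_t}(\theta)$. It therefore has the same answer as $\theta$ and is interior to that answer set. With $\nu=(1+\omega)\bar\gamma\,n$, and because round $t$ was played,

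$$0<\Gamma_{Q_t}(N_t;\hat\theta_t)\le\bar\gamma\le\Gamma_{Q_t}(\nu;\hat\theta_t).$$

Lemma 1, applied at $\hat\theta_t$, now gives $\sum_ih_{t,i}\,g(N_{t,i}/\nu_i)\ge1$. Sum over these rounds. Since $g\ge0$, inequality (8) yields

$$|S|\le\bigl((1+\omega)\kappa+\omega\bigr)(1+\omega)^2\,T^*(\mathcal Q_S)\,\bar\gamma+R,\qquad R=k_0^2+C_1\sum_iB_i^{2/\alpha}.$$

The variable $R$ does not depend on $S$. Its mean is bounded independently of $\delta$ and of the analyst. Choosing $\omega$ small proves (a).

*Part (b).* Write $L=\log(1/\delta)$ and fix $\varepsilon\in(0,1)$. Since $N_{t,i}\le2t$ and $\mathcal C_{\exp}(x)\sim x$, there is a constant $C_2$ such that, for all small $\delta$ and all $t$,

$$\gamma_t\le(1+\varepsilon)L+\frac{\varepsilon t}{(\kappa+\varepsilon)\Lambda}+C_2 .$$

If round $t$ is played, part (a) with $S=\{1,\dots,t\}$ gives

$$(1-\varepsilon)t\le(\kappa+\varepsilon)\,T^*(\mathcal Q)\bigl((1+\varepsilon)L+C_2\bigr)+R .$$

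So the number $\bar t$ of played rounds is finite and satisfies the same bound. Including forced samples,

$$\tau_\delta\le\bar t+K\sqrt{\bar t+1}\le(1+\varepsilon)\bar t+C_3$$

for a constant $C_3$. Take expectations, divide by $L$, and let $\delta\to0$ and then $\varepsilon\to0$. ∎

## Appendix D. Proofs of Theorem 3 and Proposition 1

### D.1 The Queries

Let all arms have the same mean $\theta_\circ$. Fix $b>0$ with $\theta_\circ+b\in\mathbb I$, and integers $j_0\le K$. Define $m_j>\theta_\circ$ by

$$\eta(m_j)=\frac1j\sum_{i=1}^j\eta(\theta_\circ+bi/j).$$

For a permutation $\pi$ of the arms, let $J_j=\{\pi(1),\dots,\pi(j)\}$. Query $Q_j$ asks whether

$$\frac1j\sum_{i\in J_j}\eta(\theta_i)\ge\eta(m_j).$$

It is convex, and its true answer is no. The queries are presented in the order $j=K,K-1,\dots,j_0$. By symmetry, $T^*$ does not depend on $\pi$.

**The cost with foresight.** Let $n_{\pi(i)}=1/i$. Consider the vector with $\vartheta_{\pi(i)}=\theta_\circ+bi/j$ for $i\le j$, and all other coordinates equal to $\theta_\circ$. It lies on the bounding hyperplane of $Q_j$. Moreover, $n_i(\vartheta_i-\theta_\circ)=b/j$ for every $i\in J_j$.

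These are the optimality conditions of the convex problem that defines $\Gamma_{Q_j}(n;\theta)$. Therefore

$$\Gamma_{Q_j}(n;\theta)=G_j:=\sum_{i=1}^j\frac{d(\theta_\circ,\theta_\circ+bi/j)}i,\qquad T^*\le\frac{H_K}{\min_{j_0\le j\le K}G_j}. \tag{9}$$

**The cost without foresight.** We may assume that the policy answers all the queries almost surely under $\theta$, since otherwise its expected cost is infinite. Let $N^{(j)}$ be its counts when it answers $Q_j$. Apply (4) to the alternative that raises every mean in $J_j$ to $m_j$. For each $\pi$,

$$\sum_{i\in J_j}\mathbb E\bigl[N^{(j)}_i\bigr]\ge\frac{\mathrm{kl}(\delta,1-\delta)}{d(\theta_\circ,m_j)}.$$

Now draw $\pi$ uniformly. When the policy answers $Q_j$, it has seen only the sets $J_K,\dots,J_j$. Given its history, $\pi(j)$ is uniform on $J_j$. Since counts never decrease, averaging over $\pi$ gives

$$\mathbb E[\tau_\delta]\ge\sum_{j=j_0}^K\mathbb E\bigl[N^{(j)}_{\pi(j)}\bigr]\ge\mathrm{kl}(\delta,1-\delta)\sum_{j=j_0}^K\frac1{j\,d(\theta_\circ,m_j)}. \tag{10}$$

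By (9) and (10), some permutation satisfies

$$\frac{\mathbb E[\tau_\delta]}{T^*\,\mathrm{kl}(\delta,1-\delta)}\ge\frac{\min_{j_0\le j\le K}G_j}{H_K}\sum_{j=j_0}^K\frac1{j\,d(\theta_\circ,m_j)}. \tag{11}$$

### D.2 Completing the Proof of Theorem 3

For Gaussian rewards, take $\theta_\circ=0$ and $b=1$. For the other families, take $\theta_\circ=b^2$ and let $b\to0$. These families have $V(\theta)\sim\theta^{2-\alpha}$ as $\theta\to0$. By (3),

$$d(\theta_\circ,\theta_\circ+bw)\sim b^\alpha\int_0^wv\,(v+b)^{\alpha-2}\,dv .$$

This and $\eta'=1/V$ give, locally uniformly in $w>0$,

$$\frac{d(\theta_\circ,\theta_\circ+bw)}{d(\theta_\circ,\theta_\circ+b)}\to w^\alpha,\qquad b^{1-\alpha}\bigl[\eta(\theta_\circ+bw)-\eta(\theta_\circ+b)\bigr]\to\ell(w). \tag{12}$$

In the Gaussian case both relations are equalities. It follows that $(m_j-\theta_\circ)/b\to w_j$, where $\ell(w_j)=j^{-1}\sum_{i\le j}\ell(i/j)$. For fixed $j_0$ and $K$, the right side of (11) tends to

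$$\Bigl(\min_{j_0\le j\le K}\frac1j\sum_{i=1}^j(i/j)^{\alpha-1}\Bigr)\cdot\frac1{H_K}\sum_{j=j_0}^K\frac1{j\,w_j^\alpha}. \tag{13}$$

As $j\to\infty$, the Riemann sums of these monotone integrable functions converge:

$$\frac1j\sum_{i=1}^j(i/j)^{\alpha-1}\to\frac1\alpha,\qquad\ell(w_j)\to\int_0^1\ell(w)\,dw=-\frac1\alpha=\ell(1/\kappa).$$

Thus $w_j\to1/\kappa$. Letting $K\to\infty$ and then $j_0\to\infty$, expression (13) tends to $\kappa^\alpha/\alpha=\kappa$.

Given $c<\kappa$, we can therefore choose $j_0$, then $K$, and then $b$, so that the right side of (11) exceeds $c$. These choices do not depend on $\delta$ or on the policy. ∎

### D.3 Proof of Proposition 1

(a) Exponential rewards have $V(\theta)=\theta^2$. Relations (12) then hold with $\alpha=0$, since $\int_0^wv(v+b)^{-2}\,dv\sim\log(1/b)$. Expression (13) becomes $H_{j_0}(H_K-H_{j_0-1})/H_K$, which can be made arbitrarily large.

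(b) Take $\theta=0$ and unit variances. For $j=K,\dots,1$, ask whether all means in $J_j$ are at least $1$. The argument for (10) applies with $m_j=1$ and gives $\mathbb E[\tau_\delta]\ge2H_K\,\mathrm{kl}(\delta,1-\delta)$ for some $\pi$. Every alternative has $\vartheta_{\pi(1)}\ge1$, so the design $n_{\pi(1)}=2$ shows that $T^*\le2$. The ratio is at least $H_K$. ∎
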